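# An exact augmented Lagrangian method can fail the approximate KKT test when Lagrange multipliers do not exist

Claude

*Autonomous unpublished manuscript*

Andreani, Martínez, Santos and Svaiter conjectured that the exact augmented Lagrangian method of Di Pillo and Lucidi generates approximate KKT (AKKT) sequences without constraint qualifications. We show that its algorithm model, which allows any descent method for the merit function, lacks this property. We consider analytic problems with inequality constraints. Near a strict local minimizer that has no multipliers and satisfies a mild growth condition, exact minimization of the merit function drives the dual iterates to a finite least-squares estimate, so the AKKT test fails. On a problem with three variables and two bilinear constraints, accurate local minimization with a small initial penalty parameter leads, from an open set of starting points, to a feasible point that is not AKKT. On the positive side, a corrected multiplier passes the test at feasible limit points if the dual iterates are $o(\varepsilon^{-3/2})$ as the penalty parameter $\varepsilon$ tends to zero. The bound $O(\varepsilon^{-3/2})$ is not enough. A safeguard enforces the required bound and preserves exactness at regular points.

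**Keywords:** constrained optimization; exact augmented Lagrangian; sequential optimality conditions; stopping criteria

**AMS Subject Classification:** 90C30; 90C46; 65K05

## 1. Introduction

A solver for constrained optimization reports success when the residual of the Karush–Kuhn–Tucker (KKT) system is small. This makes sense even when the solution has no multipliers, because every local minimizer is the limit of points at which suitable multipliers make the residual tend to zero [2,5]. Whether an algorithm finds those points and multipliers is a separate question. Andreani, Martínez, Santos and Svaiter [4] call an algorithm *suitable* if it does. They showed, for one-dimensional problems, that the Newton–Lagrange method is not suitable, and they proved suitability of a penalty–barrier method. In their last section they predicted that the exact augmented Lagrangian methods of [8,10] are suitable too.

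Stronger counterexamples for the Newton–Lagrange method, in which no choice of multipliers helps, appeared in [3]. Positive results are available for safeguarded augmented Lagrangian methods [1,5] and for globalized stabilized sequential quadratic programming [13,15]. Exact augmented Lagrangians, which go back to [7], are minimized in the primal and dual variables together. Their theory [9–11] assumes linear independence of the active gradients or a similar nondegeneracy condition. We know of no earlier analysis of them with respect to sequential optimality conditions.

We disprove the prediction for the model of Di Pillo and Lucidi [10] and determine how much of it can be recovered. Our results concern the merit function and the rule that updates its penalty parameter. Each result states what it requires of the inner solver. We do not analyse particular Newton-type directions, or the different merit function of [8].

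Section 2 describes the method. Section 3 exhibits two kinds of failure. In the first, which occurs for a large class of problems in any dimension, the multipliers stay bounded although they need to diverge. In the second, they diverge and hold the primal iterates near a point that is not even approximately KKT. Section 4 finds the exact order of multiplier growth below which a corrected multiplier works, and uses it to repair the method. Section 5 contains final remarks.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $v_+$ is the positive part of $v$, and $M^\dagger$ is the pseudoinverse of $M$. Maxima, minima and inequalities between vectors are componentwise. The columns of $\nabla g$ are the gradients $\nabla g_i$, and $G=\operatorname{diag}(g)$. We omit arguments when they are clear.

## 2. Background

We study the problem

$$\text{Minimize } f(x)\quad\text{subject to } g(x)\le 0,\tag{1}$$

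where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are real analytic. For $\mu\ge0$ put

$$R(x,\mu)=\|\nabla f(x)+\nabla g(x)\mu\|+\|\min\{-g(x),\mu\}\|.$$

This residual vanishes exactly at KKT pairs. A sequence $(x^k,\mu^k)$ with $x^k\to x^*$ and $R(x^k,\mu^k)\to0$ is an *AKKT sequence*, and $x^*$ is then an *AKKT point* [2]. If also $\mu_i^kg_i(x^k)\to0$ for all $i$, it is a *CAKKT sequence* [5].

Fix $\alpha>0$ and $s\ge2$. Let $a(x)=\alpha-\sum_i g_i(x)_+^s$ and $\mathcal P=\{x:a(x)>0\}$. For $z=(x,\lambda)\in\mathcal P\times\mathbb R^m$ and $\varepsilon>0$ define

$$\kappa=\frac{\varepsilon a}{1+\|\lambda\|^2},\qquad c=\max\{g,-\kappa\lambda\},\qquad \nu=\lambda+\frac c\kappa=\Big(\lambda+\frac g\kappa\Big)_+,\tag{2}$$

$$r=\nabla f+\nabla g\,\lambda,\qquad M=\nabla g^T\nabla g+G^2,\qquad w=\nabla g^Tr+G^2\lambda=\nabla g^T\nabla f+M\lambda .$$

The merit function of [10] is

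$$L_\varepsilon=f+\lambda^Tc+\frac{\|c\|^2}{2\kappa}+\|w\|^2.\tag{3}$$

Its two middle terms add up to $\frac\kappa2(\|\nu\|^2-\|\lambda\|^2)$. Hence

$$L_\varepsilon=f-\frac{\varepsilon a}2+\frac\kappa2+\frac{\|(g+\kappa\lambda)_+\|^2}{2\kappa}+\|w\|^2.\tag{4}$$

As a function of $(g,\lambda,\kappa)$, the sum of those two terms has partial derivatives $\nu$, $c$ and $-\|c\|^2/(2\kappa^2)$. Therefore

$$\nabla_xL_\varepsilon=\nabla f+\nabla g\,\nu-\frac{\|c\|^2}{2\kappa a}\nabla a+2T,\tag{5}$$

$$\nabla_\lambda L_\varepsilon=c+\frac{\|c\|^2}{\varepsilon a}\lambda+2Mw,\tag{6}$$

where

$$T=\Big(\nabla^2f+\sum_i\lambda_i\nabla^2g_i\Big)\nabla g\,w+\sum_iw_i\big(\nabla^2g_i\,r+2g_i\lambda_i\nabla g_i\big).\tag{7}$$

We use the algorithm model of [10] in the following form, with a fixed reduction factor and at least one inner iteration for each value of $\varepsilon$.

**ALGORITHM 1** *Choose $z^{\rm in}\in\mathcal P\times\mathbb R^m$, $\varepsilon_0>0$ and $\theta\in(0,1)$. Set $z=z^{\rm in}$ and $j=0$.*

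*Step 1. If $z$ is a KKT pair, stop.*

*Step 2. Update $z$ by one iteration of an inner method that does not increase $L_{\varepsilon_j}$.*

*Step 3. Check whether*

$$\|\nabla L_{\varepsilon_j}(z)\|<\|c\|.\tag{8}$$

*If (8) fails, go to Step 1.*

*Step 4. Record $z^j=(x^j,\lambda^j)=z$ and set $\varepsilon_{j+1}=\theta\varepsilon_j$. If $L_{\varepsilon_{j+1}}(z^{\rm in})<L_{\varepsilon_{j+1}}(z)$, set $z=z^{\rm in}$. Increase $j$ by one and go to Step 1.*

The points $z^j$ are the *outer iterates*. The iterations that use one value of $\varepsilon$ form a *stage*. Since $\lambda$ is not restricted in sign, the natural stopping test uses $R(x,\lambda_+)$.

## 3. The exact augmented Lagrangian and the approximate KKT test

Consider first $f(x)=x$ and $g(x)=x^2$. For the equality-constrained version of this problem, the Newton–Lagrange residual tends to $1/3$ [4,5].

Suppose that (8) holds at a point with $\lambda>0$. Then $c=x^2\neq0$, $M=x^2(4+x^2)$ and $w\ge-2|x|$. By (6),

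$$\frac{x^4\lambda}{\varepsilon a}<-2Mw\le4|x|^3(4+x^2).$$

As $\mathcal P$ is bounded, $\lambda|x|=O(\varepsilon)$. Thus, whatever the inner method and the starting point, the outer iterates satisfy

$$f'(x^j)+\lambda^j_+g'(x^j)=1+O(\varepsilon_j).$$

A failure of this kind occurs in any dimension. We use the growth condition

$$\frac{f(x^*)-f(x)}{\|x-x^*\|^2}+\frac{\|g(x)_+\|}{\|x-x^*\|^4}\to\infty\quad\text{as } x\to x^*,\ x\ne x^*,\ f(x)\le f(x^*).\tag{9}$$

When $n=1$, it holds at every minimizer without multipliers, because $f'(x^*)\ne0$. It also holds if $\max\{f(x)-f(x^*),\|g(x)_+\|\}$ is locally bounded below by a positive multiple of $\|x-x^*\|^3$. This covers the Fritz John second-order sufficient condition and the Kuhn–Tucker cusp.

Let

$$\lambda^\dagger=-M(x^*)^\dagger\nabla g(x^*)^T\nabla f(x^*).$$

This is the minimizer of least norm of $\|\nabla f+\nabla g\lambda\|^2+\|G\lambda\|^2$ at $x^*$. Equivalently, it is the solution of least norm of $w(x^*,\lambda)=0$.

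**THEOREM 3.1** *Let $x^*$ be a strict local minimizer of (1) that satisfies (9) and is not a KKT point. Let $\Omega\subset\mathcal P$ be a closed ball centred at $x^*$ that contains no other feasible point with $f\le f(x^*)$.*

*(a) For small $\varepsilon$, $L_\varepsilon$ attains its minimum on $\Omega\times\mathbb R^m$. Any minimizers $z_\varepsilon$ satisfy (8), and $z_\varepsilon\to(x^*,\lambda^\dagger)$ as $\varepsilon\to0$.*

*(b) There is $q\in(0,1/3]$ such that the following holds for $\theta>q/(1+q)$, and in particular for $\theta>1/4$. For some $\delta>0$ and all small $\varepsilon$, every $(x,\lambda)\in\Omega\times\mathbb R^m$ with $L_{\theta\varepsilon}(x,\lambda)\le L_{\theta\varepsilon}(z_\varepsilon)$ satisfies $R(x,\lambda_+)\ge\delta$.*

*Proof* Assume that $f(x^*)=0$. For $t>0$ let

$$v(t)=\min_{x\in\Omega}\Big\{f(x)+\frac{\|g(x)_+\|^2}{2t}\Big\},$$

and let $u_t$ attain the minimum. By compactness, $u_t\to x^*$ and $v(t)\to0$ as $t\to0$.

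Since $x^*$ is not KKT, Farkas' lemma gives $d$ with $\nabla f(x^*)^Td<0$ and $\nabla g_i(x^*)^Td\le0$ for all active $i$. Evaluating at $x^*+t^{1/3}d$, with $d$ scaled to be short, gives $\limsup v(t)/t^{1/3}<0$. The function $v$ is globally subanalytic, so it is asymptotic to a power [12]:

$$v(t)=-Ct^q(1+o(1)),\qquad C>0,\quad 0<q\le 1/3.$$

We claim that

$$\|u_t-x^*\|^2=o(t^q).\tag{10}$$

From $v(2t)\le v(t)-\|g(u_t)_+\|^2/(4t)$ we obtain $\|g(u_t)_+\|^2=O(t^{1+q})=O(t^{4q})$ and $0<-f(u_t)=O(t^q)$. If (10) failed along a sequence, both quotients in (9) would be bounded along it. This proves the claim.

We next compare $L_\varepsilon$ with the quadratic penalty. Put $\Pi=\|g_+\|^2/(2\kappa)$. The norms of $(g+\kappa\lambda)_+$ and $g_+$ differ by at most $\kappa\|\lambda\|$, and $\kappa\|\lambda\|^2\le\varepsilon\alpha$. Thus (4) gives, on all of $\mathcal P\times\mathbb R^m$,

$$\big|L_\varepsilon-f-\Pi-\|w\|^2\big|\le\sqrt{2\varepsilon\alpha\Pi}+\varepsilon\alpha\le\frac\Pi2+2\varepsilon\alpha.\tag{11}$$

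Consider the points of $\Omega\times\mathbb R^m$ with $L_\varepsilon\le0$. Since $f+\Pi/4\ge v(4\kappa)$ and $\kappa\le\varepsilon\alpha$, (11) yields $\Pi+\|w\|^2=O(\varepsilon^q)$ and $f\le2\varepsilon\alpha$. Hence, uniformly over these points, $w\to0$, $x\to x^*$, $a\to\alpha$, and

$$L_\varepsilon=f+\Pi+\|w\|^2+o(\varepsilon^q)\ge v(\kappa)+o(\varepsilon^q)=-\frac{C(\varepsilon\alpha)^q}{(1+\|\lambda\|^2)^q}+o(\varepsilon^q).\tag{12}$$

Now take $t=\varepsilon\alpha/(1+\|\lambda^\dagger\|^2)$. By (10) and $w(x^*,\lambda^\dagger)=0$, we have $\|w(u_t,\lambda^\dagger)\|^2=o(\varepsilon^q)$. Therefore, by (11),

$$L_\varepsilon(u_t,\lambda^\dagger)=-\frac{C(\varepsilon\alpha)^q}{(1+\|\lambda^\dagger\|^2)^q}+o(\varepsilon^q).\tag{13}$$

By (12), every point whose value does not exceed (13) has $\|\lambda\|\le\|\lambda^\dagger\|+o(1)$. So minimizers exist. Each limit of their dual parts solves $w(x^*,\lambda)=0$ and has norm at most $\|\lambda^\dagger\|$, hence equals $\lambda^\dagger$. The minimizers are interior, so $\nabla L_\varepsilon=0$ there. They have $f<0$ by (12) and (13), so they are infeasible and $c\ne0$. This proves (a).

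For (b), evaluate all quantities at $z_\varepsilon$ with parameter $\varepsilon$, and let $V=-v(\kappa)$, which is of exact order $\varepsilon^q$. By (12) and (13), $f+\Pi=-V(1+o(1))$ and $\|w\|^2=o(V)$. For fixed $\tau\in(0,1)$,

$$f+\tau\Pi\ge v(\kappa/\tau)=-\tau^{-q}V(1+o(1)).$$

Subtracting gives $\limsup\Pi/V\le(\tau^{-q}-1)/(1-\tau)$. Letting $\tau\to1$, we get $\limsup\Pi/V\le q$.

Replacing $\varepsilon$ by $\theta\varepsilon$ replaces $\Pi$ by $\Pi/\theta$. So (11) gives

$$L_{\theta\varepsilon}(z_\varepsilon)\le-\big[1-q(\theta^{-1}-1)+o(1)\big]V.$$

The limit of the bracket is positive when $\theta>q/(1+q)$. By (12), applied with $\theta\varepsilon$, the points in (b) then have uniformly bounded $\lambda$, and their primal parts tend to $x^*$ uniformly. Since $R(x^*,\mu)>0$ for every $\mu\ge0$, compactness provides $\delta$. ■

Suppose that $\theta>1/4$ and that a run stays in $\Omega\times\mathbb R^m$ and ends each stage at a minimizer $z_{\varepsilon_j}$. By (b), from some stage on, no inner or outer iterate passes the test $R<\delta$. If $\nabla g(x^*)=0$, the outer multipliers tend to zero and the Lagrangian gradient tends to $\nabla f(x^*)$.

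Smaller reduction factors do not help in general. For $f(x)=x$ and $g(x)=x^{2l}$ we have $q=1/(4l-1)$, so (b) applies whenever $\theta>1/(4l)$. In this example (11) shows that, for small $\varepsilon$, all points with $L_\varepsilon\le0$ have $x\in\Omega$. Thus for every $\theta$ there is a convex problem on which Algorithm 1, with subproblems solved globally, is not suitable.

So far only the method's own multipliers have failed. We now show that the primal iterates can be wrong as well. Write $x=(\xi,\eta,y)$ and, for $K\ge1$, consider

$$\text{Minimize } \eta+y+\tfrac12\|x\|^2\quad\text{subject to } -y(\xi+K\eta)\le0,\quad -y(\xi-K\eta)\le0.\tag{14}$$

For $\mu\ge0$, the first two components $p_1,p_2$ of $\nabla g\,\mu$ satisfy $|p_2|\le K|p_1|$. The distance from $(0,-1)$ to this double cone is $(1+K^2)^{-1/2}$, so

$$R(x,\mu)\ge(1+K^2)^{-1/2}-\|x\|\quad\text{for all }\mu\ge0.\tag{15}$$

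The origin is therefore feasible but not AKKT.

We call a run *local* if consecutive iterates of each stage can be joined by a path on which $L_\varepsilon$ does not exceed its value at the start of that stage. We call it *accurate* if its outer iterates satisfy

$$\|\nabla L_\varepsilon\|\le\varepsilon^2\|c\|.\tag{16}$$

**THEOREM 3.2** *Given $\alpha$, $s$ and $\theta$, there is $K$ such that, for every sufficiently small $\varepsilon_0$, problem (14) has a nonempty open set of starting points with the following properties.*

*(a) Every iterate of every local and accurate run of Algorithm 1 satisfies $R(x,\mu)\ge1/(2K)$ for all $\mu\ge0$.*

*(b) If such a run has infinitely many stages, its primal iterates converge to the origin. The same holds if it has a last stage in which $\nabla L_\varepsilon\to0$.*

*(c) From each of these starting points there is a local and accurate run with infinitely many stages.*

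*Proof* Let $N=4/\theta$ and $\sigma=\varepsilon\alpha$. We take $K\ge12N$, and enlarge it below in a way that depends only on $N$. Constants denoted by $C_N$ depend only on $N$. The symbols $O$ and $o$ refer to $\sigma\to0$ with $K$ fixed, uniformly over the points considered.

Put $E_\varepsilon=L_\varepsilon+\sigma/2$, $\ell=\|\lambda\|$, and

$$U_\varepsilon=\{(x,\lambda):\ \|x\|<\sigma^{3/2},\ f>0,\ y>0,\ \lambda>0,\ \ell>1/\sigma,\ E_\varepsilon<N^2\sigma^2\}.$$

Write $g=-yb$ with $b=(\xi+K\eta,\xi-K\eta)^T$. Then $M=y^2S+bb^T+G^2$, where $S$ has eigenvalue $2$ on $e=(1,1)^T/\sqrt2$ and eigenvalue $2K^2$ on $d=(1,-1)^T/\sqrt2$. We use the coordinates

$$t=\sqrt{\sigma/\ell},\qquad Y=y/t,\qquad B=b/t,\qquad u=\lambda/\ell.$$

*Step 1: a local run cannot leave $U_\varepsilon$ during a stage.* Consider a point of the closure of $U_\varepsilon$. By (4), $E_\varepsilon$ is the sum of the nonnegative terms

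$$f,\qquad \frac{\varepsilon(\alpha-a)}2,\qquad \frac\kappa2,\qquad \frac{\|(g+\kappa\lambda)_+\|^2}{2\kappa},\qquad \|w\|^2,$$

so each is at most $N^2\sigma^2$. Since $\kappa\ell^2=\sigma(1+o(1))$, the fourth bound gives $(g+\kappa\lambda)_+=o(t^2)$. Thus

$$YB\ge u+o(1),\qquad \|c\|=\frac\sigma\ell(1+o(1)).\tag{17}$$

Also $u^Tw\le N\sigma$ and $\nabla g^T\nabla f=O(\|x\|)=o(\sigma)$. Hence, for small $\sigma$,

$$Y^2u^TSu+(B^Tu)^2\le2N,\qquad Y\,B^Tu\ge1/\sqrt2.\tag{18}$$

It follows that $1/(2\sqrt N)\le Y\le\sqrt N$ and $u^TSu\le8N^2$. The latter gives $|u_1-u_2|\le3N/K\le1/4$, so $u_1,u_2\ge1/2$. Then $B>0$ by (17), and $B_1+B_2\le3\sqrt N$ by (18). Consequently

$$|\eta|=\frac{t|B_1-B_2|}{2K}\le\frac y4,\qquad f\ge\frac{3y}4>0,\qquad \|x\|=O(t),\qquad t=O(f).\tag{19}$$

As $f\le N^2\sigma^2$, we get $t=O(\sigma^2)$ and $1/\ell=O(\sigma^3)$.

All the inequalities defining $U_\varepsilon$, except the last, are therefore strict on its closure. So $E_\varepsilon=N^2\sigma^2$ on its boundary, which a local run starting the stage in $U_\varepsilon$ cannot reach.

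*Step 2: the merit function in the new coordinates.* Where $y>0$ and $b>0$ we have $g<0$ and $a=\alpha$. Define

$$\zeta=1+t^4/\sigma^2,\quad \pi=(u-\zeta YB)_+,\quad P=Y^2Su,\quad Q=(B^Tu)B,\quad W=P+Q.$$

Then (4) becomes

$$E_\varepsilon=f+\frac{t^4}{2\sigma\zeta}+\frac{\sigma\|\pi\|^2}{2\zeta}+\|\sigma W+tZ\|^2,\tag{20}$$

where $tZ=\nabla g^T\nabla f+G^2\lambda$ and $Z$ is a polynomial in $(\sigma,t,Y,B,u)$.

For $Y=1$, $B=u=e$ and $t\to0$ we obtain $E_\varepsilon\to9\sigma^2<N^2\sigma^2$. Thus $U_\varepsilon$ is nonempty. On its closure, $\|W\|\le N+o(1)$, and

$$t\,\partial_tE_\varepsilon=\eta+y+o(t)\ge y/2.\tag{21}$$

In particular, the closure contains no stationary point.

*Step 3: accurate points have small values.* Let a point of $U_\varepsilon$ satisfy (16). By (17), $\|\nabla L_\varepsilon\|=O(\sigma^3/\ell)$. Hence $t\,\partial_tE_\varepsilon$ and the derivatives of (20) with respect to $Y$, $B$ and $u$ (along the unit circle) are all $O(\sigma^3)$. By (21), $t=O(\sigma^3)$, and so $f=O(\sigma^3)$.

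Along the curve $\tau\mapsto(\tau Y,B/\tau)$ the vector $\pi$ is constant, and the derivative of $\|W\|^2$ at $\tau=1$ is $4W^T(P-Q)$. Therefore

$$\|P\|^2=\|Q\|^2+o(1).\tag{22}$$

Differentiation with respect to $B$ gives

$$Y\pi=2\sigma\big[(B^Tu)W+(B^TW)u\big]+O(\sigma^2),\tag{23}$$

so $\|\pi\|\le C_N\sigma$. Differentiation with respect to $u$, along a unit vector $u^\perp$ orthogonal to $u$, gives

$$\frac\sigma\zeta\,\pi^Tu^\perp+2\sigma^2\big[Y^2W^TSu^\perp+(B^Tu^\perp)(B^TW)\big]=O(\sigma^3).$$

Thus $|W^TSu^\perp|\le C_N$. Since $|d^Tu^\perp|=e^Tu\ge1/\sqrt2$, the spectral decomposition of $S$ yields $|d^TW|\le C_N/K^2$.

By (18), $u^TW\ge2Y^2+(B^Tu)^2\ge2$. So, for $K$ large, both components of $W$ are at least $1$. Then (23) shows that $\pi>0$, which means that $YB=u+o(1)$. Hence $Q=u/Y^2+o(1)$.

Now $0\le e^TP\le2Y^2$ and $|d^TP|\le|d^TW|+|d^TQ|\le C_N/K+o(1)$. By (22),

$$Y^{-2}\le2Y^2+C_N/K+o(1).$$

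For $K$ large this forces $Y^{-2}\le3/2$. Using (22) again, we get $\|W\|\le3+o(1)$, and so

$$f+\kappa/2+\|w\|^2\le(9+o(1))\sigma^2.\tag{24}$$

*Step 4: passage to the next stage.* Let $z\in U_\varepsilon$, $\varepsilon'\le\theta\varepsilon$ and $\sigma'=\varepsilon'\alpha$. If $E_{\varepsilon'}(z)<N^2\sigma'^2$, then $f<N^2\sigma'^2$. By (19), $\|x\|$ and $t$ are $O(\sigma'^2)$, and $\ell\ge\sigma'/t^2>1/\sigma'$. Thus $z\in U_{\varepsilon'}$.

Suppose that $z\in U_\varepsilon$ satisfies (16). By (17), $g+\theta\kappa\lambda<0$. So (4) and (24) give

$$E_{\theta\varepsilon}(z)\le(9+o(1))\sigma^2<16\sigma^2=N^2(\theta\sigma)^2,$$

and therefore $z\in U_{\theta\varepsilon}$. If the algorithm returns to $z^{\rm in}\in U_{\varepsilon_0}$, that point has an even smaller value. It then belongs to $U_{\theta\varepsilon}$ by the previous paragraph.

*Step 5: conclusion.* Take $U_{\varepsilon_0}$ as the set of starting points. By induction, stage $j$ of a local and accurate run lies in $U_{\varepsilon_j}$. With (15), this proves (a) and the first part of (b). If $\nabla L_\varepsilon\to0$ in a last stage, then $\ell\to\infty$, because the closure of $U_\varepsilon$ has no stationary point. Hence $t\to0$ and $x\to0$.

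For (c), let a stage start at $z\in U_\varepsilon$. A short descent step leads to a point $z'$ with $L_\varepsilon(z')<L_\varepsilon(z)$. Let $\mathcal C\subset U_\varepsilon$ be the connected component of $\{L_\varepsilon<L_\varepsilon(z)\}$ that contains $z'$. For small $\gamma>0$, the function $L_\varepsilon+\gamma\log\ell$ is coercive on the closure of $\mathcal C$ and is smaller at $z'$ than on the boundary. It therefore has a minimizer in $\mathcal C$, where $\|\nabla L_\varepsilon\|=\gamma/\ell$. By (17), this point satisfies (16) and (8) if $\gamma$ is small. Since $\mathcal C$ is path connected, a local run may move to it. ■

The mechanism is visible in (4). A very large multiplier can lower the merit function by almost $\varepsilon\alpha/2$. The term $\|w\|^2$ then confines $x$ to a region where the constraint gradients nearly vanish.

## 4. An exact augmented Lagrangian method that passes the test

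Formula (5) suggests testing $R(x,\nu)$, with $\nu$ given by (2), in place of $R(x,\lambda_+)$. The vector $\nu$ is the usual first-order multiplier update. By Theorem 3.2, it can work only under some control of $\lambda$. Safeguarding multipliers is a familiar remedy for sequential augmented Lagrangians [1,14], and we adapt it as follows.

**ALGORITHM 2** *Proceed as in Algorithm 1, with the merit function*

$$\widehat L_\varepsilon=L_\varepsilon+\big((\varepsilon^2\|\lambda\|^2-1)_+\big)^2,$$

*and with (8) replaced by*

$$\|\nabla\widehat L_\varepsilon\|^2<\|c\|^2+\varepsilon a\,\omega,\qquad \omega=4\varepsilon^2(\varepsilon^2\|\lambda\|^2-1)_+.\tag{25}$$

The new term adds $\omega\lambda$ to (6). The merit function and the test are unchanged where $\|\lambda\|\le1/\varepsilon$.

We analyse both algorithms together by setting $\omega=0$ for Algorithm 1. In the next two lemmas we consider an infinite subsequence of outer iterates whose primal parts converge to a feasible point $x^*$, and we drop the index $j$. Define

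$$\beta=\frac{\|c\|^2+\varepsilon a\,\omega}{2\varepsilon a}>0,\qquad b=\beta^{1/4},\qquad h=b+\sqrt\varepsilon .$$

The dual gradient of the merit function is $c+2(Mw+\beta\lambda)$. So (8) or (25) implies

$$\|Mw+\beta\lambda\|\le\sqrt{2\varepsilon\alpha\beta}.\tag{26}$$

**LEMMA 4.1** *We have $b^2\|\lambda\|=O(h)$ and $\|T\|=O\big(h+h^2+\varepsilon^{3/4}\|\lambda\|^{1/2}\big)$.*

*Proof* Let $D=[\nabla g^T\ \ G]$, $\varphi=(\nabla f,0)$ and $p=\varphi+D^T\lambda=(r,G\lambda)$. Then $M=DD^T$ and $w=Dp$. Put $e=Mw+\beta\lambda$. In bases of singular vectors of $D$, with singular values $d_i$,

$$\lambda_i=\frac{e_i-d_i^3\varphi_i}{d_i^4+b^4},\qquad w_i=\frac{b^4d_i\varphi_i+d_i^2e_i}{d_i^4+b^4}.\tag{27}$$

We have $d_i^k/(d_i^4+b^4)\le b^{k-4}$ for $0\le k\le4$, and $\|e\|=O(\sqrt\varepsilon\,b^2)$ by (26). Therefore

$$b^2\|\lambda\|=O(h),\qquad \|w\|=O(h),\qquad \|\nabla g\,w\|\le\|D^Tw\|=O(bh).$$

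The identity $\|p\|^2=p^T\varphi+w^T\lambda$ gives $\|p\|=O(1+(h\|\lambda\|)^{1/2})$. Also $b\|\lambda\|=O((h\|\lambda\|)^{1/2})$. By (7),

$$\|T\|=O\big((1+\|\lambda\|)bh+h\|p\|\big)=O\big(h+h^2+(h^3\|\lambda\|)^{1/2}\big).$$

Finally, $h^3\|\lambda\|\le4b^3\|\lambda\|+4\varepsilon^{3/2}\|\lambda\|$, and $b^3\|\lambda\|=O(h^2)$. ■

The next lemma uses a Łojasiewicz inequality in the way that [5] uses one to obtain complementarity. The function $\psi=\|g_+\|^2$ is subanalytic and continuously differentiable. Hence, near $x^*$, $\psi^\vartheta\le C\|\nabla\psi\|$ for some $C>0$ and $\vartheta\in(0,1)$ [6].

**LEMMA 4.2** *We have $\beta(1+\|\lambda\|^2)\to0$.*

*Proof* Suppose that $\beta$ is bounded away from zero on a subsequence. By Lemma 4.1, $\lambda$ is bounded there. So $T$ is bounded, $\kappa$ is of exact order $\varepsilon$, and eventually $\omega=0$.

Then $\varepsilon=O(\|c\|^2)$ and $\|c-g_+\|\le\kappa\|\lambda\|=O(\varepsilon)$. Hence $\psi>0$ and $\|c\|^2/\psi\to1$. Moreover, $\kappa\nu=g_+ +O(\varepsilon)$ and $\|\nabla_xL_\varepsilon\|\le\|c\|\to0$. Multiplying (5) by $\kappa$ gives

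$$\tfrac12\nabla\psi=\nabla g\,g_+=O(\varepsilon+\|c\|^2)=O(\psi).$$

This contradicts the Łojasiewicz inequality. Thus $\beta\to0$, and $\beta\|\lambda\|^2=O(h^2)\to0$ by Lemma 4.1. ■

**THEOREM 4.3** *Consider an infinite subsequence of outer iterates of Algorithm 1 or 2 along which $x^j$ converges to a feasible point and $\varepsilon_j^{3/2}\|\lambda^j\|\to0$. Then $(x^j,\nu^j)$ is a CAKKT sequence.*

*Proof* By Lemma 4.2, $\|\nabla_xL_\varepsilon\|^2\le2\varepsilon\alpha\beta\to0$ and $\|c\|^2/\kappa\le2\beta(1+\|\lambda\|^2)\to0$. By Lemma 4.1, $T\to0$. So (5) gives $\nabla f+\nabla g\,\nu\to0$.

If $\nu_i>0$, then $-g_i<\kappa\lambda_i\le\varepsilon\alpha/2$ and $g_i=c_i$. The first fact, with feasibility of the limit, gives $\min\{-g,\nu\}\to0$. The second gives

$$\sum_i|\nu_ig_i|\le\|\lambda\|\|c\|+\frac{\|c\|^2}\kappa\le\sqrt{2\varepsilon\alpha\beta}\,\|\lambda\|+\frac{\|c\|^2}\kappa\to0.\qquad■$$

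In particular, using $\nu$ removes the failure of Theorem 3.1. The growth condition on $\lambda$ cannot be relaxed, even for convex quadratic programs. To show this, we use the freedom that the model leaves in choosing descent steps.

**PROPOSITION 4.4** *For every $\alpha$, $s$ and $\theta$, and every sufficiently small $\varepsilon_0$, Algorithm 1 has a run on*

$$\text{Minimize } \xi+\tfrac12\xi^2+y\quad\text{subject to } (\xi,\ \xi,\ y,\ -y)\le0$$

*with infinitely many stages, $\|\lambda^j\|=O(\varepsilon_j^{-3/2})$ and $x^j\to(0,0)$. The limit is feasible and is not AKKT.*

*Proof* For $\mu\ge0$, the first component of $\nabla f+\nabla g\,\mu$ is at least $1+\xi$. So the origin is not AKKT.

Put $\sigma=\varepsilon\alpha$, $\gamma=(1-\theta)^2/8$, $\xi=-\gamma\sigma$ and $\Lambda=\big((1+\xi)/(8|\xi|^3)\big)^{1/2}$. For $y\in[-\sigma/\Lambda,0]$ let

$$\lambda=\Lambda(1,-1,-1,-1)^T-\frac{1+\xi}{2+\xi^2}(1,1,0,0)^T-\frac1{2+y^2}(0,0,1,-1)^T.$$

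Direct substitution gives

$$w=\Lambda(\xi^2,-\xi^2,-y^2,-y^2)^T,\qquad \nabla g\,w=0,\qquad T=4\Lambda^2(\xi^3,y^3)^T.$$

As $\varepsilon\to0$, we have $\|\lambda\|\sim2\Lambda=O(\varepsilon^{-3/2})$ and $\kappa\sim\sigma/(4\Lambda^2)$. Hence $\nu_1=\nu_2=\nu_3=0$. By (5),

$$\partial_\xi L_\varepsilon=1+\xi+8\Lambda^2\xi^3=0,\qquad \partial_yL_\varepsilon=1-\nu_4+o(1).$$

Now $\nu_4=0$ at $y=0$, while $\nu_4\sim3\Lambda$ at $y=-\sigma/\Lambda$. We may therefore choose $y$ with $\partial_yL_\varepsilon=0$. Call the resulting point $z(\varepsilon)$. It has $\nu_4\to1$ and $-y\sim\kappa\Lambda$.

Since $c=\kappa(\nu-\lambda)$, we have $\|c\|\sim\sigma/(2\Lambda)$, and the first two terms of (6) add up to $o(\|c\|)$. The third has norm $2\|G^2w\|\sim2\sqrt2\,\xi^4\Lambda$. Thus $\|\nabla L_\varepsilon\|/\|c\|\to\gamma/\sqrt2<1$, and $z(\varepsilon)$ satisfies (8).

At $z(\varepsilon)$ we have $f+\|w\|^2=-\frac34\gamma\sigma+o(\sigma)$, and the penalty term in (4) is $o(\sigma)$. With any parameter $\varepsilon'\le\theta\varepsilon$, the fourth constraint makes that term at least

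$$\frac{(1-\theta)^2\kappa\Lambda^2}{2\theta}(1+o(1))=\frac{\gamma\sigma}\theta(1+o(1)).$$

Therefore, for small $\varepsilon$,

$$L_\varepsilon(z(\varepsilon))<-\varepsilon\alpha/2,\qquad L_{\varepsilon'}(z(\varepsilon))>-\varepsilon'\alpha/2\quad\text{for all }\varepsilon'\le\theta\varepsilon.$$

Take $z^{\rm in}=z(\varepsilon_0/\theta)$. Whether or not Step 4 returns to $z^{\rm in}$, the move to $z(\varepsilon_j)$ is a descent step in stage $j$, and it ends that stage. ■

**THEOREM 4.5** *Suppose that Algorithm 2 does not stop and that its primal iterates are bounded. Suppose also that the inner method has a stationary limit point whenever it runs indefinitely in a compact subset of $\mathcal P\times\mathbb R^m$.*

*(a) If there are finitely many stages, some limit point of the iterates is a KKT pair, at which $\nu=\lambda$.*

*(b) If a subsequence of $\{x^j\}$ converges to a feasible point $x^*$, then $(x^j,\nu^j)$ is a CAKKT sequence along it. Moreover, the active gradients at $x^*$ are linearly dependent.*

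*(c) If the initial primal point is feasible, every limit point of $\{x^j\}$ is feasible.*

*Proof* (a) In the last stage, $\widehat L_\varepsilon$ is bounded above. By (11), both the safeguard term and $\Pi\ge\|g_+\|^2/(2\varepsilon a)$ are bounded. So $\lambda$ is bounded and $a$ is bounded away from zero. Hence there is a stationary limit point.

Since (25) always fails in this stage, that point has $c=0$ and $\omega=0$. By (6), $Mw=0$. As $w$ lies in the range of $D$, which is the range of $M$, we get $w=0$. Now (5) gives $r=0$, and $c=0$ gives $\nu=\lambda$ and the remaining KKT conditions.

(b) By Lemma 4.2, $\omega\|\lambda\|^2\le2\beta\|\lambda\|^2\to0$. Hence $\limsup\varepsilon\|\lambda\|\le1$, and Theorem 4.3 applies.

The last assertion follows from the standard exactness argument (compare [10]). If the active gradients were independent, $M(x^*)$ would be nonsingular. By (27), $\lambda$ would be bounded, so eventually $\omega=0$ and $\|\nabla L_\varepsilon\|<\|c\|\to0$. By (26), $w$ and hence $T$ would be $O(\|c\|+\|c\|^2/\varepsilon)=o(\|c\|/\varepsilon)$. We have

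$$\nabla g^T(\nabla f+\nabla g\,\nu)=w+Mc/\kappa-G^2\nu,\qquad g_i^2\nu_i=c_i^2\nu_i=o(\|c\|/\varepsilon).$$

So (5) would give $\nabla g^T\nabla_xL_\varepsilon=Mc/\kappa+o(\|c\|/\varepsilon)$. This contradicts $\|\nabla L_\varepsilon\|<\|c\|$ as $\varepsilon\to0$.

(c) Step 4 ensures that $\widehat L_{\varepsilon_j}(z^j)\le\widehat L_{\varepsilon_j}(z^{\rm in})$. By (11), the right-hand side is bounded, and then $\|g(x^j)_+\|^2=O(\varepsilon_j)$. ■

Under these assumptions and from a feasible start, Algorithm 2 with the multiplier $\nu$ is suitable without any constraint qualification. If the active gradients are independent at all feasible points, it reduces $\varepsilon$ only finitely often, as an exact method should.

## 5. Conclusions

The positive result of [4] for the penalty–barrier method does not extend to the exact augmented Lagrangian model of [10]. The factor $1+\|\lambda\|^2$ in the penalty is responsible for both failures in Section 3. Near a minimizer without multipliers, it keeps $\lambda$ from growing. Near other singular feasible points, it allows an unbounded $\lambda$ to trap the iterates. Neither failure contradicts [10], whose assumptions exclude such points.

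For analytic data, the corrected multiplier gives CAKKT sequences at feasible limits when $\|\lambda\|=o(\varepsilon^{-3/2})$, and this order is optimal within the model. Adding one term to the merit function and to the test enforces it. The corresponding questions for the method of [8] and for specific Newton-type inner solvers are not settled here.
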